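# The cost of measuring falsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical VC-entropy is the complement of the effective information generated by the min-risk, the mechanism that reports how well a theory fits labeled data. We ask how many times the min-risk must be run to find out how much information it generates. On $l$ data points, with $\log l\ll V\ll l$, distinguishing VC-entropy at most $V$ from VC-entropy at least $V'$ requires
$$2^{\left(\sqrt V-V'/(\kappa\sqrt l)\right)_+^2+o(V)},\qquad \kappa=\frac{\pi}{\sqrt{6\ln 2}},$$
runs, and this many suffice. For entropies proportional to $l$ we find the exact curve on which the cost jumps from one run to exponentially many. Measuring the effective information to within one bit costs between $2^{0.157l}$ and $O(l^52^{l/4})$ runs.

## 1 Introduction

This note determines how hard it is to discover, by experiment, how many hypotheses a theory falsifies.

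Suppose a scientist is handed a learning machine. She cannot inspect its repertoire $\mathcal F$ of predictors. She can only give it labeled data and read off the smallest training error it achieves. Balduzzi [1] calls this input/output device the *min-risk*, and shows that two capacity measures are properties of it. Rademacher complexity is determined by its mean output. VC-entropy is determined by the effective information of the output zero, which counts falsified hypotheses in bits. He regards this information as a physical fact about the device, and uses it to bound future performance.

Can the scientist measure that fact? Rademacher complexity is easy: one run on random labels estimates it to within $O(l^{-1/2})$. Effective information is the logarithm of a probability that is usually exponentially small, so direct sampling is slow. However, she may repeat data points, omit others, and design each experiment in the light of earlier ones.

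Theorem 10 gives the optimal cost for bold theories, those whose VC-entropy $V$ is small compared with the number $l$ of points. Ruling out entropy $\alpha\kappa\sqrt{lV}$, for $0<\alpha<1$, takes $2^{((1-\alpha)^2+o(1))V}$ experiments. The lower bound conceals a large theory behind a small one. The upper bound comes from a new adaptive procedure, which searches for a single predictor whose surroundings prove that the theory is large.

Theorem 12 treats entropies proportional to $l$. On one side of an explicit curve a single experiment suffices, and on the other side exponentially many are needed. Finally, Theorem 13 bounds the cost of measuring effective information to within one bit. The two exponents in that theorem do not match.

**Related work.** Our experiments amount to linear optimization over a subset of the Boolean cube. Barvinok and Samorodnitsky [3, 4] estimated the size of such a set from the optimum of a random objective, and showed that logistic weights are the best choice within that family of estimators. Related estimators appear in [5, 6, 7]. The one-experiment half of Theorem 12 is essentially their method. We show that no adaptive, randomized procedure of subexponential cost improves on its threshold, and for bold theories we find the optimal procedure beyond it. We know of no earlier results of either kind.

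Approximate counting is easy if parity constraints can be imposed [8], but the min-risk does not accept them. Oracle lower bounds for deterministic counting of matroid bases are in [9]. The standard alternative of listing a small set and sampling a large one, as in [11], costs about $2^{l/2}$ here. Experiments for measuring VC-dimension were proposed in [10], and the falsification viewpoint is developed further in [2].

## 2 Experiments

Fix distinct points $\mathcal D=(x_1,\dots,x_l)$ and a nonempty repertoire, or *theory*, $\mathcal F$ of $\pm1$-valued predictors. Let $A\subset\{\pm1\}^l$ be the set of labelings of $\mathcal D$ that $\mathcal F$ realizes. Every nonempty subset of the cube arises in this way.

**Definition 1.** For a dataset $\mathcal D'$ and a hypothesis $\sigma$, the **min-risk** $\mathbf R_{\mathcal F,\mathcal D'}(\sigma)$ is the least fraction of $\mathcal D'$ on which a predictor in $\mathcal F$ disagrees with $\sigma$. The **empirical VC-entropy** is $\mathcal V=\log_2|A|$.

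By [1, Proposition 12], the effective information of a perfect fit is
$$ei(\mathbf R_{\mathcal F,\mathcal D},0)=l-\mathcal V,$$
so measuring either quantity measures the other.

**Definition 2.** An **experiment** chooses a hypothesis $\sigma$ and a dataset $\mathcal D'$ made of points of $\mathcal D$, with repetition allowed, and returns $\mathbf R_{\mathcal F,\mathcal D'}(\sigma)$. For $V<V'\le l$, the **cost** $Q(l,V,V')$ is the least worst-case number of experiments with which an adaptive, randomized procedure distinguishes $\mathcal V\le V$ from $\mathcal V\ge V'$, with error probability at most $1/3$ on every such theory.

Write
$$m_A(w)=\max_{f\in A}\langle w,f\rangle .$$
If $x_i$ occurs $n_i$ times in $\mathcal D'$ and $w_i=n_i\sigma(x_i)$, the experiment returns $\frac12-\frac{m_A(w)}{2\|w\|_1}$. An experiment is therefore an evaluation of $m_A$ at a rational vector. A *subcube* is a set of labelings with prescribed values on some coordinates.

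**Proposition 3 (listing).** *Let $C$ be a subcube.*

(i) *For rational $w$, one experiment decides whether $A\cap C$ is empty and, if it is not, finds $m_{A\cap C}(w)$.*

(ii) *For real $w$ and $t$, the set $\{f\in A\cap C:\langle w,f\rangle\ge t\}$ can be listed using one experiment plus at most $2l$ per labeling listed. The listing may be stopped at any time.*

Proof: Suppose $C$ prescribes $f_i=c_i$ for $i\in S$. Add $Kc_i$ to $w_i$ for each $i\in S$, where $K>\|w\|_1$ is an integer, and subtract $K|S|$ from the answer. The result is $m_{A\cap C}(w)\ge-\|w\|_1$ if $A\cap C$ is nonempty, and is less than $-\|w\|_1$ otherwise.

For (ii), the set is unchanged if we lower $t$ slightly and move $w$ to a sufficiently close rational vector. Search the binary tree of subcubes depth first, using (i) to enter only those that meet the set. $\blacksquare$

Proofs use natural logarithms. Throughout, $u=V\ln2$, $u'=V'\ln 2$ and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

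## 3 Counting and random weights

We recall a special case of the Gärtner–Ellis theorem [16, Theorem 2.3.6], and Shearer's inequality [17].

**Theorem 4 (Gärtner–Ellis).** *Suppose $u_n\to\infty$ and real random variables $Z_n$ satisfy $u_n^{-1}\ln\mathbb Ee^{zu_nZ_n}\to z^2/4$ for every real $z$. Then $u_n^{-1}\ln\mathbb P(Z_n\ge y)\to-y^2$ for every $y>0$.*

**Theorem 5 (Shearer).** *If every coordinate lies in exactly $k$ of the sets $S_1,\dots,S_l$, then every $B\subset\{\pm1\}^l$ satisfies $|B|^k\le\prod_j|B_{S_j}|$, where $B_S$ is the projection of $B$ onto $S$.*

Call $w\in\mathbb R^l$ *logistic* if its coordinates are independent with density $\frac12\operatorname{sech}^2$. Their variance is $\tau^2=\pi^2/12$, and
$$\mathbb E\operatorname{sgn}(w_1+y)=\tanh y,\qquad \mathbb E|w_1+y|=\ln(2\cosh y).\tag{1}$$
The second identity follows by integrating the first, since both sides are $y+o(1)$ as $y\to\infty$.

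Part (i) of the next proposition is the logistic, or Gumbel, bound of [4, 5]. We need the tail estimate (ii) as well.

**Proposition 6 (logistic weights).** *Let $w$ be logistic and let $G$ be a nonempty set of labelings. There is a labeling $Y\in G$, determined by $w$, such that $\Xi=\langle w,Y\rangle-\ln|G|$ has the following properties.*

(i) *$\mathbb E\,\Xi=0$. Hence $\mathbb E\,m_G(w)\ge\ln|G|$.*

(ii) *Along any sequence with $u\to\infty$, $u=o(l)$ and $\ln|G|=o(l)$, and for fixed $y>0$,*
$$\mathbb P(\Xi\ge yt)=e^{-y^2u+o(u)},\qquad\text{where } t=\tau\sqrt{2lu}.$$

Proof: Choose the coordinates of $Y$ in order. Among the members of $G$ extending $Y_1,\dots,Y_{i-1}$, let $p_i$ be the fraction with $i$th coordinate $+1$. Put
$$y_i=\tfrac12\ln\frac{p_i}{1-p_i}\in[-\infty,\infty],\qquad Y_i=\operatorname{sgn}(w_i+y_i).$$
Let $\pi_i$ equal $p_i$ if $Y_i=1$, and $1-p_i$ otherwise. The product of the $\pi_i$ telescopes to $1/|G|$. Thus $\Xi=\sum_i\xi_i$, where
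$$\xi_i=w_iY_i+\ln\pi_i=\max\{w_i+\ln p_i,\;-w_i+\ln(1-p_i)\}.$$
This equals $|w_i+y_i|-\ln(2\cosh y_i)$ when $y_i$ is finite, and $\pm w_i$ otherwise. By (1), the $\xi_i$ are martingale differences, which proves (i).

We have $|\xi_i|\le|w_i|+\ln2$. The conditional variance of $\xi_i$ is therefore a continuous function $\gamma(p_i)$ on $[0,1]$, with $\gamma(0)=\gamma(1)=\tau^2$. Its conditional log-moment generating function is
$$\psi_i(\theta)=\tfrac12\gamma(p_i)\theta^2+O(|\theta|^3)$$
as $\theta\to0$, uniformly in $p_i$. On every outcome,
$$\sum_i\min(p_i,1-p_i)\le-\sum_i\ln\pi_i=\ln|G|=o(l).$$
Hence $\sum_i\gamma(p_i)=(1+o(1))\tau^2l$, uniformly over outcomes. Since $\exp(\theta\Xi-\sum_i\psi_i(\theta))$ has mean one,
$$\ln\mathbb Ee^{\theta\Xi}=(1+o(1))\,\theta^2\tau^2l/2\qquad\text{when }\theta\to0.$$
At $\theta=zu/t$ this is $(1+o(1))z^2u/4$. Apply Theorem 4 to $\Xi/t$. $\blacksquare$

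## 4 Concealment and detection

### 4.1 Concealment

We first build a small theory that gives a good answer to every experiment. It is a random net for halfspaces [13]; compare the random polytopes of [14].

**Proposition 7 (a screen).** *Let $l\ge3$ and $u>\ln(3l^2)$, and put $u^-=u-4\sqrt u-\ln(3l^2)$. There is a nonempty set $A_0$ with $|A_0|\le e^u$ such that, for every $w\in\mathbb R^l$, some product distribution $\nu$ on the cube satisfies*
$$\langle w,f\rangle>m_{A_0}(w)\quad\Longrightarrow\quad 2^l\nu(f)\ge e^{u^-}.\tag{2}$$

Proof: Define $s>0$ by $s+2\sqrt s=u-\ln(3l^2)$, and let $\epsilon=\frac12e^{-s-2\sqrt s}$. Halfspaces have VC-dimension $l+1$, so by Sauer's lemma they cut at most $2^{l(l+1)}+1<e^{l^2}$ subsets from the cube. Draw $\lceil l^2/\epsilon\rceil\le e^u$ uniform labelings. With positive probability they meet every halfspace of uniform measure at least $\epsilon$. Let $A_0$ be such a sample.

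Suppose $w$ has $j$ nonzero coordinates. If $j\ln2\le s$, the maximizers of $\langle w,\cdot\rangle$ on the cube form a halfspace of measure $2^{-j}\ge\epsilon$. Then $A_0$ contains one, and (2) is vacuous.

Otherwise, some positive multiple $\theta$ of $w$ gives a distribution $\nu(f)\propto e^{\langle\theta,f\rangle}$ whose divergence from the uniform distribution is exactly $s$. Under $\nu$, the function $L(f)=\ln(2^l\nu(f))$ has mean
$$s=\sum_i\int_0^{|\theta_i|}y\operatorname{sech}^2y\,dy$$
and variance $\sum_i\theta_i^2\operatorname{sech}^2\theta_i\le2s$. By Chebyshev's inequality, $|L-s|\le2\sqrt s$ has $\nu$-probability at least $1/2$.

The halfspace $\{L\ge s-2\sqrt s\}$ thus has uniform measure at least $\epsilon$, and so meets $A_0$. Since $L$ increases with $\langle w,f\rangle$ and $s-2\sqrt s\ge u^-$, we obtain (2). $\blacksquare$

Next we add a large random set behind the screen. Planting a set that queries fail to notice is a standard route to oracle lower bounds, see [12]. The work lies in choosing its distribution.

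For $0<r<1$ and $\lambda>0$, define
$$g(z)=\big(z^{1/\lambda}+(1-z)^{1/\lambda}\big)^\lambda,\qquad \Omega=(1-r)\int_0^1\Big(\frac{g(z)}{z(1-z)}\Big)^rdz.$$
Let $z\in(0,1)$ have density proportional to this integrand, and put
$$p=\frac{z^{1/\lambda}}{z^{1/\lambda}+(1-z)^{1/\lambda}},\qquad a=\mathbb E\,h(p).$$

**Proposition 8 (concealment).** *Let $l\ge3$ and $\ln(3l^2)<u<u'\le la-11\sqrt l$. Then $Q(l,V,V')\ge\frac14e^{E}$, where*
$$E=l\ln(2^{-r}\Omega)+r\big(u^--\lambda la-10\lambda\sqrt l\big).\tag{3}$$

Proof: We have $p^\lambda=z/g(z)$ and $(1-p)^\lambda=(1-z)/g(z)$. Hence, for every $q\in[0,1]$,
$$\mathbb E\max\{p^\lambda q,\,(1-p)^\lambda(1-q)\}^r=\frac{1-r}{\Omega}\int_0^1\max\Big\{\frac q{1-z},\frac{1-q}z\Big\}^rdz=\frac1\Omega.\tag{4}$$
For the last step, split the integral at $z=1-q$. The two parts are $(1-q)/(1-r)$ and $q/(1-r)$.

Draw independent copies $p_1,\dots,p_l$ of $p$. Let $\mu$ be the product distribution with $\mu(f_i=1)=p_i$, and set
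$$G=\{f:-\ln\mu(f)\le la+10\sqrt l\}.$$

*The set $G$ is large.* Draw $\mu$ and then $f\sim\mu$. The variable $-\ln\mu(f)$ is a sum of independent terms, with mean $la$ and variance at most $2l$. It deviates from $la$ by more than $10\sqrt l$ with probability at most $0.02$. So, with probability at least $0.96$ over $\mu$, the labelings that do not deviate have $\mu$-mass at least $1/2$. In that case
$$|G|\ge\tfrac12e^{la-10\sqrt l}\ge e^{u'}.$$

*A fixed experiment rarely sees $G$.* Fix $w$ and take $\nu$ from Proposition 7. If $m_G(w)>m_{A_0}(w)$, then
$$\max_f\mu(f)^\lambda\nu(f)\ge2^{-l}e^{u^--\lambda(la+10\sqrt l)}.$$
The maximum is over the whole cube, so it factors over coordinates. By (4), its $r$th moment is $\Omega^{-l}$. Markov's inequality bounds the probability of the event by $e^{-E}$.

Now run a procedure using $Q$ experiments on $A_0$ and on $A_0\cup G$, with the same coins. The experiments in the first run are independent of $G$, so the two runs differ with probability at most $Qe^{-E}$. A correct procedure answers "small" with probability at least $2/3$ in the first run and at most $1/3+0.04$ in the second. Therefore $Qe^{-E}\ge1/4$. $\blacksquare$

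Identity (4) does not depend on $q$, so the estimate covers every weighting of the data at once. The proof also allows real weights. It still applies if each experiment reveals a best-fitting labeling, with ties broken by a fixed order that puts $A_0$ first.

### 4.2 Detection

A large theory may be hard to find, but almost every one of its labelings is easy to recognize once found.

For $f\in A$ and a uniformly random set $S$ of $k$ coordinates, let $\Delta_k(f)$ be the largest Hamming distance from $f$ to a member of $A$ that agrees with $f$ on $S$. One experiment samples $\Delta_k(f)$: take $w=-f$ in Proposition 3(i). Put $d_k=l(u+1)/k$, and call $f$ **isolated** if
$$\mathbb E\Delta_k(f)\le3d_k\qquad\text{for }k=1,\dots,l.$$

**Proposition 9 (a local test).** *Let $1\le u\le l/3$.*

(i) *There is a test on $f\in A$, using $l^4$ experiments, with the following guarantees, each holding with probability at least $1-2^{-l}$. If $|A|\le e^u$, it does not flag $f$. If $f$ is not isolated, it flags $f$.*

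(ii) *Every $A$ has at most $\exp\big(O(u\ln^2(l/u))\big)$ isolated labelings.*

Proof: We use the union bound behind Occam's razor [15]. A labeling at distance at least $d$ from $f$ agrees with it on $S$ with probability at most $e^{-dk/l}$. If $|A|\le e^u$, then
$$\mathbb E\Delta_k(f)\le\int_0^\infty\min\{1,e^{u-yk/l}\}\,dy=d_k.$$
For each $k$, average $l^3$ samples of $\Delta_k(f)$, and flag $f$ if some average exceeds $2d_k$. By Hoeffding's inequality, all the averages are within $1$ of their means, except with probability $2le^{-2l}\le2^{-l}$. Since $d_k\ge1$, this proves (i).

For (ii), let $Y$ be uniform on the set $I$ of isolated labelings, assumed nonempty. Reveal its coordinates in a random order. The chain rule for entropy gives
$$\ln|I|=\sum_{k=0}^{l-1}H(Y_i\mid Y_S,S,i),$$
where in the $k$th term $S$ is a random $k$-set and $i$ is uniform outside $S$.

Predict $Y_i$ using the first member of $A$ that agrees with $Y$ on $S$. For $k\ge1$ the prediction is wrong with probability at most
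$$\frac{3d_k}{l-k}\le\frac{6(u+1)}{j},\qquad j=\min(k,l-k).$$
The terms with $j\le12(u+1)$, including $k=0$, contribute $O(u)$ in total. By Fano's inequality, each remaining term is at most $h(6(u+1)/j)$. Summing, with $h(y)\le y\ln(e/y)$, gives $O(u\ln^2(l/u))$. $\blacksquare$

## 5 Cost

### 5.1 Bold theories

Recall that $\kappa=\pi/\sqrt{6\ln2}\approx1.54$, and write $y_+=\max(y,0)$.

**Theorem 10 (the cost for bold theories).** *Suppose $l\to\infty$, $V/\log l\to\infty$ and $V/l\to0$. Uniformly over $V<V'\le l$,*
$$\log_2Q(l,V,V')=\Big(\sqrt V-\frac{V'}{\kappa\sqrt l}\Big)_+^2+o(V).$$

Proof: Put $t=\tau\sqrt{2lu}$, so that $u'/t=V'/(\kappa\sqrt{lV})$. Passing to a subsequence, assume $u'/t\to\alpha\in[0,\infty]$. We must show that $u^{-1}\ln Q\to(1-\alpha)_+^2$. Note that every fixed power of $l$ is $e^{o(u)}$.

*Lower bound.* This is trivial for $\alpha\ge1$. Otherwise fix $0<r<1-\alpha$, and take $\lambda=2u/t\to0$ in Proposition 8.

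Substitute $\ln\frac z{1-z}=\lambda\zeta$. Then
$$p=\frac1{1+e^{-\zeta}},\qquad dz=\lambda z(1-z)\,d\zeta,\qquad \frac{g(z)}{z(1-z)}=\frac{(1+e^{-|\zeta|})^\lambda}{\min(z,1-z)}.$$
The factor $z(1-z)\min(z,1-z)^{-r}$ is at most $1$, and tends to $2^r/4$ for fixed $\zeta$. Also $(1-r)\int_0^1\min(z,1-z)^{-r}dz=2^r$. Dominated convergence now gives
$$2^{-r}\Omega-1\sim\frac{r(1-r)\lambda^2}{4}\int_{\mathbb R}\ln(1+e^{-|\zeta|})\,d\zeta=\frac{r(1-r)\lambda^2\tau^2}{2},$$
$$a\sim\frac{(1-r)\lambda}{4}\int_0^1\frac{h(p)}{p(1-p)}\,dp=(1-r)\lambda\tau^2,$$
since the two integrals are $\pi^2/6$ and $\pi^2/3$.

Our choice of $\lambda$ gives $\lambda\tau^2l=t$ and $\lambda^2\tau^2l=2u$. Thus $la\sim(1-r)t$. As $\sqrt l=o(t)$ and $\alpha<1-r$, the hypothesis of Proposition 8 holds for large $l$. Its exponent is
$$E=r(1-r)u+ru-2r(1-r)u+o(u)=r^2u+o(u).$$
Let $r$ increase to $1-\alpha$.

*Upper bound.* If $\alpha=0$, list $A$ until it is exhausted or more than $2^V$ labelings have appeared. This costs $e^{u+o(u)}$ experiments.

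Otherwise fix $0<\beta<\min(\alpha,1)$ and $\delta>0$, and let $T=\lceil e^{((1-\beta)^2+\delta)u}\rceil$. Repeat the following $T$ times.

1. Draw a logistic vector $w$.
2. List $\{f\in A:\langle w,f\rangle\ge t\}$.
3. Apply the test of Proposition 9 to each labeling listed.

Stop and answer "large" as soon as a labeling is flagged, or more than $Te^{\delta u}$ labelings have been listed in total. If neither happens, answer "small". The number of experiments is at most $e^{((1-\beta)^2+2\delta+o(1))u}$.

Suppose $|A|\le e^u$. Proposition 6(ii), applied to a single labeling, gives $\mathbb P(\langle w,f\rangle\ge t)=e^{-u+o(u)}$. The expected total number listed is therefore at most $Te^{o(u)}$, and the limit is exceeded with probability $o(1)$. Only $2^{o(l)}$ tests are made, so a flag also has probability $o(1)$.

Suppose instead that $|A|\ge e^{u'}$. Since $u\ln^2(l/u)=o(t)$, Proposition 9(ii) shows that $A$ contains a set $G$ of $\lceil e^{\beta t}\rceil$ labelings, none of them isolated. As $t=o(l)$, Proposition 6(ii) applies to $G$ and yields
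$$\mathbb P(m_G(w)\ge t)\ge\mathbb P\big(\Xi\ge(1-\beta)t\big)=e^{-(1-\beta)^2u+o(u)}.$$
With probability $1-o(1)$, one of the $T$ halfspaces meets $G$. The procedure then either stops earlier or tests a member of $G$, and in both cases answers "large" with probability $1-o(1)$.

These estimates hold along every sequence of theories, and hence uniformly. Let $\delta\to0$ and $\beta\to\min(\alpha,1)$. $\blacksquare$

*A scientist with a limited budget cannot always certify how bold her theory is:*

**Corollary 11 (certified entropy).** *In the setting of Theorem 10, suppose a procedure makes $2^{o(V)}$ experiments and outputs $\hat V$, with $\mathbb P(\hat V\ge\mathcal V)\ge2/3$ for every theory. For fixed $0<\alpha<1$ and large $l$, some theory with $\mathcal V\le V$ has*
$$\mathbb P\big(\hat V\ge\alpha\kappa\sqrt{lV}\big)>1/3.$$

Proof: Otherwise, comparing $\hat V$ with $V'=\alpha\kappa\sqrt{lV}$ would contradict Theorem 10. $\blacksquare$

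The capacity term in the risk bound of [1, Corollary 13] is of order $(\mathcal V/l)^{1/2}$. If it must be certified with $2^{o(V)}$ experiments, it deteriorates in the worst case from $(V/l)^{1/2}$ to $(V/l)^{1/4}$.

### 5.2 Linear entropy

Define
$$\eta(\lambda)=\int_0^1h\Big(\frac{z^\lambda}{z^\lambda+(1-z)^\lambda}\Big)dz.$$
This function is continuous and decreases strictly from $\ln2$ to $0$ on $(0,\infty)$. For $0<y<1$, let $\Lambda(y)$ be the solution of $\eta(\Lambda(y))=y\ln2$.

**Theorem 12 (one experiment or exponentially many).** *Fix $0<v<v'<1$.*

(i) *If $\Lambda(1-v)\Lambda(v')<1$, then $Q(l,vl,v'l)=1$ for large $l$.*

(ii) *If $\Lambda(1-v)\Lambda(v')>1$, then $Q(l,vl,v'l)\ge2^{cl}$ for some $c>0$ and large $l$.*

Proof: Let $w$ be logistic. Then $z=e^{w_1}/(2\cosh w_1)$ is uniform on $(0,1)$, so
$$\eta(\lambda)=\mathbb E\big[\ln(2\cosh\lambda w_1)-\lambda w_1\tanh\lambda w_1\big].$$
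By (1), $\mathbb E[w_2\operatorname{sgn}(w_2+y)]=\ln(2\cosh y)-y\tanh y$. Put $y=w_1/\lambda$ and average in the other order to obtain $\eta(1/\lambda)=\mathbb E[w_2\tanh\lambda w_2]$. Consequently
$$\mathbb E\ln(2\cosh\lambda w_1)=\eta(\lambda)+\lambda\eta(1/\lambda)=\lambda\,\mathbb E\ln\big(2\cosh(w_1/\lambda)\big),\tag{5}$$
where the second equality is the first applied to $1/\lambda$.

(i) Take $\lambda=\Lambda(1-v)$, so that $\eta(1/\lambda)<v'\ln2$. Conditioning on the magnitudes $|w_i|$ and applying Jensen's inequality gives
$$\lambda\,\mathbb E\,m_A(w)\le\ln|A|+l\,\mathbb E\ln\cosh\lambda w_1.$$
If $\mathcal V\le vl$, this and (5) yield $\mathbb E\,m_A(w)\le l\eta(1/\lambda)$. If $\mathcal V\ge v'l$, Proposition 6(i) yields $\mathbb E\,m_A(w)\ge lv'\ln2$.

The gap is linear in $l$, whereas the Efron–Stein inequality bounds the variance of $m_A(w)$ by $\tau^2l$. One experiment, at a rational vector within $\ell_1$-distance $1$ of $w$, separates the two cases.

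(ii) Choose $\lambda$ with $1/\Lambda(v')<\lambda<\Lambda(1-v)$, and let $r\to0$ in Proposition 8. By dominated convergence, $a\to\eta(1/\lambda)>v'\ln2$. Moreover $\Omega=1$ at $r=0$, and
$$\frac{d\ln\Omega}{dr}\Big|_{r=0}=-1+\int_0^1\ln\frac{g(z)}{z(1-z)}\,dz=-1+\mathbb E\ln(2\cosh w_1)+\lambda\,\mathbb E\ln\big(2\cosh(w_1/\lambda)\big).$$
Since $\mathbb E\ln(2\cosh w_1)=2\eta(1)=1$, this derivative is $\eta(\lambda)+\lambda\eta(1/\lambda)$ by (5). Substitution in (3) gives
$$\lim_{l\to\infty}E/l=r\big(\eta(\lambda)-(1-v)\ln2\big)+o(r),$$
which is positive for small $r$. $\blacksquare$

For example, the boundary passes through $v'=1-v=1/(2\ln2)\approx0.721$. One experiment distinguishes entropy $0.27l$ from $0.73l$. Distinguishing $0.28l$ from $0.72l$ takes exponentially many.

### 5.3 Measuring to within one bit

**Theorem 13 (measuring effective information).** *There is a procedure that uses $O(l^52^{l/4})$ experiments and, for every theory, estimates $ei(\mathbf R_{\mathcal F,\mathcal D},0)$ to within one bit with probability at least $2/3$. For large $l$, every procedure with this accuracy needs at least $2^{0.157l}$ experiments.*

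Proof: *Lower bound.* In Proposition 8 take $\lambda=1$, $r=3/5$, $u'=la-11\sqrt l$ and $V=V'-3$. An estimate accurate to one bit distinguishes the two cases. Here $g\equiv1$, so
$$\Omega=\frac25\cdot\frac{\Gamma(2/5)^2}{\Gamma(4/5)}=1.6904\ldots,\qquad E=l\ln(2^{-3/5}\Omega)-O(\sqrt l).$$
Finally, $\log_2\Omega-3/5=0.1574\ldots$

*Upper bound.* First suppose we know an integer $1\le k\le l$ with $|A|\le2^{k+1}$. We estimate $|A|$ to within $2^k/10$.

Let $S_1,\dots,S_l$ be the cyclic intervals of $k$ coordinates. The *$j$th cell* of $f\in A$ consists of the members of $A$ that agree with $f$ on $S_j$. The *home* of $f$ is the first index $j$ at which its cell is smallest.

Put $K=40\cdot2^{k(l-k)/l}$, and let $B$ be the set of labelings all of whose cells have more than $K$ members. Each projection $B_{S_j}$ has at most $|A|/K\le2^{k^2/l}/20$ elements. Theorem 5 therefore gives $|B|\le2^k/20$.

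A trial proceeds as follows.

1. Choose $j$ and a labeling of $S_j$ uniformly. List the $N$ members of $A$ extending it.
2. If $1\le N\le K$, choose one of them uniformly. Decide whether its home is $j$ by listing at most $N+1$ members of each of its other cells.
3. Output $Z=l2^kN$ if step 2 finds that its home is $j$. In all other cases output $Z=0$.

Each labeling outside $B$ contributes exactly $1$ to $\mathbb EZ$, and those in $B$ contribute nothing. Thus
$$\mathbb EZ=|A\setminus B|,\qquad \operatorname{Var}Z\le l2^kK|A|\le2lK4^k.$$
By Chebyshev's inequality, the mean of $\lceil8000\,l^2K\rceil$ trials is within $2^k/10$ of $|A|$, except with probability $1/(10l)$. A trial uses $O(l^2(N+1))$ experiments, and $\mathbb EN=|A|/2^k\le2$. Since $K\le40\cdot2^{l/4}$, the expected cost of the estimate is $O(l^42^{l/4})$.

Now compute this estimate for $k=l,l-1,\dots,1$, stopping at the first $k$ for which it is at least $2^{k-1}$. Suppose every stage that satisfies $|A|\le2^{k+1}$ is accurate, an event of probability at least $0.9$. Failure to stop at $k$ then implies $|A|<0.6\cdot2^k$, so the next stage also satisfies its assumption. On stopping, $|A|$ lies between $0.8$ and $1.2$ times the estimate. If we never stop, then $|A|=1$.

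The stages satisfying their assumption have total expected cost $O(l^52^{l/4})$. Halting at ten times this bound adds at most $0.1$ to the failure probability. $\blacksquare$

This procedure only asks whether the min-risk is zero, that is, whether the theory survives a given labeled dataset.

## 6 Discussion

Rademacher complexity and VC-entropy are both properties of the min-risk, but they differ greatly in how easily they can be observed. A theory can accommodate a vast number of hypotheses through predictors that are almost never its best fit. Those predictors reduce its effective information while leaving nearly every experiment unchanged.

The results also apply outside learning. They describe approximate counting for an arbitrary subset of the cube accessed through a linear optimization oracle. In that model, logistic weights attain the best worst-case threshold available at subexponential cost, including the constant $\kappa$. Doing better requires structure in the set or a stronger oracle. Our upper bounds count experiments only, and do not limit how often a data point is repeated.

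Two questions remain open. Theorem 12 locates the exponential region but does not give the exact exponent inside it. Theorem 13 places the exponent for a one-bit measurement between $0.157$ and $1/4$, and we do not claim that either end is sharp.
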